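# Sharp Cardinality Limits for Intervention-Only Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Intervention-only causal discovery learns a directed acyclic graph (DAG) by recording which variables change under hard interventions. Its scarce resource is cardinality, the number of variables perturbed at once. Mazaheri, Zhang and Uhler (2026) showed that cardinality $\kappa_{\max}+1$ suffices, where $\kappa_{\max}$ is the largest local connectivity of a non-adjacent pair. We determine how far this guarantee can be improved on Erdős–Rényi DAGs. For every graph size, every cardinality and every edge probability up to $1/2$, we give an algorithm whose success probability and expected error are exactly optimal. At average degree $c\log n$ with $c<1$, the cardinality needed for exact recovery is precisely $\lfloor\kappa_{\max}/2\rfloor+1=\lfloor1/(1-c)\rfloor+1$. We find the limiting success probability at every step of this staircase. For $c\ge1$ the necessary cardinality diverges, and we find its leading constant. For $c>1$, interventions on $o(\log n)$ variables have asymptotically the same optimal error as single-node interventions.

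## 1 INTRODUCTION

**Causal Discovery.** Most methods for learning a causal DAG infer adjacencies from conditional independence (CI) tests. These tests can miss an edge whose effect is canceled along other paths. Mazaheri, Zhang and Uhler (2026), henceforth MZU, instead use *change sets*: the sets of variables whose marginal distributions respond to an intervention.

**Interventions.** To test an edge $i\to j$, one blocks every other directed path from $i$ to $j$ by hard interventions, and then perturbs $i$. MZU's assumption of *intervention immediacy (II) faithfulness* says that $j$ then responds if the edge is present. Canceling paths do no harm, but blocking them takes simultaneous interventions.

**Cardinality.** With at most $k$ simultaneous interventions, MZU's estimate is a supergraph of the truth called the $k$-robust transitive closure. It is correct exactly when $k>\kappa_{\max}$. This leaves open how large $\kappa_{\max}$ is on typical graphs, and whether another algorithm can succeed with less.

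**Example 1.** Suppose $a\to b\to c$, and the edge $a\to c$ is present with probability $p$. Absent cancellation, single-node change sets do not depend on that edge. The closure always includes it and is wrong with probability $1-p$. Omitting it is wrong with probability $p$.

### 1.1 Contributions

We answer both questions for the standard random DAG with $n$ vertices, edge probability $p$ and average degree $D=np$. The table gives the cardinality needed for exact recovery with high probability. Here $y_a>c-1$ solves
$$y\log\frac{y}{c-1}-y+c-1=a.\tag{1}$$

| Average degree $D$ | Necessary and sufficient | MZU's $\kappa_{\max}+1$ |
|---|---|---|
| $c\log n$, $0<c<1$ | $\lfloor 1/(1-c)\rfloor+1$ | $\lfloor 2/(1-c)\rfloor+1$ |
| $\log n$ | $\sim\log n/(2\log\log n)$ | $\sim\log n/\log\log n$ |
| $c\log n$, $c>1$ | $\sim y_{1/2}\log n$ | $\sim y_1\log n$ |
| $\log n\ll D\ll n$ | $\sim D$ | $\sim D$ |

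Both columns are proved here. Our algorithm assumes only II faithfulness. Our lower bounds allow any number of adaptive, noiseless experiments, and they hold for change sets in the linear Gaussian models that MZU simulate.

We also determine the cost of a smaller cardinality. Whenever $p\to0$, the optimal expected number of errors per expected edge is
$$\left(\frac{(D-\log(1/p)-k)_+}{D}\right)^2+o(1).$$
For instance, take $D=2\log n$. A quarter of the edges are lost at every cardinality $k=o(\log n)$. Almost exact recovery begins at $k\approx\log n$, exact recovery at $k\approx2.16\log n$, and MZU's guarantee at $k\approx e\log n$.

### 1.2 Overview

Section 3 shows that the graphs indistinguishable at cardinality $k$ form a Boolean interval, within which the undecided edges are independent. This reduces optimal learning to counting pairs joined by $k$ disjoint paths. Section 4 does the counting. Section 5 presents the algorithm and the main theorems. The longer proofs are in Appendix A.

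### 1.3 Related Works

**Interventions in Causal Discovery.** The closest work is MZU, from whom we take the framework and the test based on a vertex cut. They state that graphs with the same $k$-robust closure are indistinguishable and illustrate this on three vertices. Lemmas 1 and 3 prove it in general. For $k=1$, our estimator is the transitive reduction (Aho et al., 1972), which Wagner (2001) proposed for knockout data. Kocaoglu et al. (2017) and Bello and Honorio (2018) recover the remaining edges with multi-node interventions. For larger $k$, our estimator is an all-pairs analog of the fault-tolerant reachability subgraphs of Baswana et al. (2016).

**Causal Discovery on Random Graphs.** Katz et al. (2019) study the size of interventional Markov equivalence classes of random DAGs. Chevalley et al. (2025) bound orientation errors under random single-node interventions. Feigenbaum et al. (2023) show that small d-separating sets are rare in dense random DAGs. These works do not address the cardinality needed to decide whether edges are present.

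**Paths in Random DAGs.** The graph model is due to Barak and Erdős (1984). Simon (1988) bounds the expected size of its transitive reduction. Pittel and Tungol (2001) find a phase transition for reachability at average degree $\log n$, and Blanchard et al. (2025) locate the critical window for a path from the first vertex to the last. These results concern the existence of one path, which is our case $k=1$. We need the number of disjoint paths and its extremes over all pairs and over all edges. The second-moment and exploration methods that we use are standard (Janson et al., 2000).

## 2 Preliminaries

### 2.1 Notation

We identify a DAG $G$ on $n$ labeled vertices with its edge set. Paths are directed, and $G-Z$ is $G$ with the vertices of $Z$ deleted. A *detour* from $i$ to $j$ is a path with at least two edges.

Let $\kappa_G(i,j)$ be the largest number of internally vertex-disjoint detours from $i$ to $j$. By Menger's theorem, this is the size of a smallest vertex set that excludes $i,j$ and meets every such detour. MZU's parameter $\kappa_{\max}$ is its maximum over non-adjacent pairs.

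The structural Hamming distance (SHD) counts the vertex pairs on which two graphs differ. Logarithms are natural, $x_+=\max(x,0)$, and "whp" means with probability tending to one as $n\to\infty$.

### 2.2 Interventions

As in MZU, the data come from a structural causal model on $G$ without hidden confounders, and each variable has one available hard intervention. We write $I(S)$ for intervening on all of $S$.

For disjoint sets $A\ne\emptyset$ and $B$, the change set $\mathrm{CHG}(A\mid B)$ consists of the variables whose marginals differ under $I(A\cup B)$ and $I(B)$. The *cardinality* of this query is $|A\cup B|$. Every model satisfies *locality*: each member of $\mathrm{CHG}(A\mid B)$ lies in $A$ or is reachable from $A$ in $G-B$.

### 2.3 Intervention Faithfulness

A model is *II faithful* if $v\in\mathrm{CHG}(A\mid B)$ whenever, for some $a\in A$, the edge $a\to v$ is the unique path from $a$ to $v$ in $G-B$.

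## 3 Assumptions and Framework

To draw the random DAG $G$, choose a uniformly random order of the vertices and include each forward edge independently with probability $p\in(0,1)$. The learner does not see the order. Throughout,
$$D=np,\qquad \Lambda=\log(1/p).$$

**Definition 1 ($k$-Learner).** A *$k$-learner* is an adaptive, possibly randomized procedure that makes change-set queries of cardinality at most $k$ and outputs a DAG. It may know $p$, and its number of queries is unrestricted.

**Definition 2 (Masked Pairs).** For $k\ge1$, let $U_k(G)=\{(i,j):\kappa_G(i,j)\ge k\}$ be the set of *masked* pairs, and let $N_k=|U_k(G)|$. Define
$$R_k(G)=G\setminus U_k(G),\qquad C_k(G)=G\cup U_k(G).$$

The graph $C_k(G)$ is MZU's $k$-robust transitive closure. We call $R_k(G)$ the *$k$-robust transitive reduction*, and write $k^*$ for the least $k$ with $R_k(G)=G$.

**Lemma 1.** *A DAG $H$ satisfies $R_k(H)=R_k(G)$ if and only if $R_k(G)\subseteq H\subseteq C_k(G)$. In that case $U_k(H)=U_k(G)$. Moreover, for every $Z$ with $|Z|<k$, the same pairs are joined by a path in $H-Z$ as in $G-Z$, and likewise for detours.*

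The idea is that a masked edge can be rerouted around any $k-1$ vertices. The proof is in Appendix A.1.

**Lemma 2.** *Given $R_k(G)$, the masked pairs are edges of $G$ independently with probability $p$. Consequently,*
$$\Pr(k^*\le k)=\mathbb E\,(1-p)^{N_k},\qquad \Pr(\kappa_{\max}<k)=\mathbb E\,p^{N_k}.\tag{2}$$

*Proof.* If $H$ has $e(H)$ topological orders, then
$$\Pr(G=H)=\frac{e(H)}{n!}\,p^{|H|}(1-p)^{\binom n2-|H|}.$$
By Lemma 1, all graphs in the interval from $R_k(G)$ to $C_k(G)$ have the same transitive closure, and hence the same $e(H)$. This gives the product law. Finally, $k^*\le k$ means that no masked pair is an edge, and $\kappa_{\max}<k$ means that every masked pair is an edge. ∎

Our lower bounds use two families of models.

- In the *linear Gaussian family*, noises are centered and edge weights are drawn independently from a density. An intervention replaces its target by an independent Gaussian with mean $\delta\ne0$.
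- In the *tracer family*, variables take vertex sets as values. Each $X_v$ is the union of its parents' values, and intervening on $v$ sets $X_v=\{v\}$.

**Lemma 3.** *Both families are II faithful, the first almost surely. In the linear Gaussian family, the change sets of cardinality at most $k$ are almost surely determined by $R_k(G)$. In the tracer family, $R_k(G)$ determines the entire joint distribution under every $I(S)$ with $|S|\le k$.*

In both families, the stated observations record only reachability after fewer than $k$ deletions. See Appendix A.2.

## 4 Connectivity in Random DAGs

When analyzing $G$, we name its vertices $1,\dots,n$ in the hidden order and call $j-i$ the *gap* of $(i,j)$. Below average degree $\log n$, the number of masked pairs has an explicit asymptotic value. Define
$$\mu_t=\frac{p^{t-2}}{t!}\int_0^D(D-x)(e^x-1)^t\,dx.\tag{3}$$
If $t$ is fixed and $D\to\infty$, then $\mu_t\sim p^{t-2}e^{tD}/(t^2\,t!)$.

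**Lemma 4.** *Fix $t\ge1$ and $\varepsilon>0$, and suppose $\varepsilon\le D\le(1-\varepsilon)\log n$. Then $\mathbb EN_t\sim\mu_t$. If $\mu_t\to\infty$, then $N_t/\mu_t\to1$ in probability.*

In this range, most masked pairs have a unique system of $t$ disjoint detours, so it suffices to count such systems (Appendix A.3).

At higher densities this count is misleading, because the bottlenecks lie next to the endpoints. A child of $i$ typically needs a gap of about $\Lambda/p$ to reach $j$. Hence about $p(j-i)-\Lambda$ children are early enough to be useful. The next lemma shows that nearly all of them can be routed to $j$ disjointly.

**Lemma 5.** *Suppose $p\to0$ and $D=\Omega(\log n)$. For each fixed $\eta>0$, uniformly over $i<j$, whp*
$$\big|\kappa_G(i,j)-(p(j-i)-\Lambda)_+\big|\le\eta D.$$

The largest connectivities arise when both endpoints have unusually many useful neighbors. For fixed $c\ge1$ and $a>0$, with $y_a$ as in (1), put
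$$q_a=\begin{cases}a\log n/\log\log n,&c=1,\\ y_a\log n,&c>1.\end{cases}$$

**Lemma 6.** *Let $D=c\log n$, and fix $c\ge1$ and $a,\eta>0$.*

1. *If $t\ge(1+\eta)q_a$, then $\mathbb EN_t\le n^{2-2a+o(1)}+2/n$.*
2. *If $a<1$ and $1\le t\le(1-\eta)q_a$, then $N_t\ge n^{2-2a-o(1)}$ whp.*

Lemmas 5 and 6 are proved in Appendices A.4–A.6.

## 5 Algorithm

### 5.1 An Optimal Learner

Algorithm 1 uses MZU's first step and their edge test. It builds up from the empty graph and adds an edge only when an experiment proves it.

> **Algorithm 1 ($k$-Robust Reduction)**
>
> 1. Query $\mathrm{CHG}(\{i\}\mid\emptyset)$ for every $i$. Join $i$ to each other vertex that changes, and let $G'$ be the transitive closure of the result.
> 2. Fix a topological order of $G'$ and set $H=\emptyset$. For each $(i,j)\in G'$, by increasing gap in this order:
>    - Let $Z$ be the set of children of $i$ in $H$ that reach $j$ in $H$.
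>    - If $|Z|\ge k$, replace $Z$ by a minimum vertex cut for the detours from $i$ to $j$ in $H$.
>    - If $|Z|<k$ and $j\in\mathrm{CHG}(\{i\}\mid Z)$, add $i\to j$ to $H$.
> 3. Return $H$.

**Lemma 7.** *In every II faithful model, Algorithm 1 returns $R_k(G)$.*

*Proof.* By locality, Step 1 joins vertices only to their descendants. By II faithfulness, it finds every edge of the transitive reduction. So $G'$ is the transitive closure of $G$.

Suppose $H$ agrees with $R_k(G)$ on all pairs processed before $(i,j)$. A detour from $i$ to $j$ uses only edges of smaller gap, so $H$ and $R_k(G)$ have the same such detours.

If the final $Z$ has at least $k$ elements, then $(i,j)$ is masked by Lemma 1 and is correctly omitted. Otherwise, Lemma 1 shows that $Z$ meets every detour from $i$ to $j$ in $G$, so $(i,j)$ is not masked. By II faithfulness and locality, $j$ then changes exactly when $i\to j$ is an edge. ∎

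**Theorem 1.** *Let $n\ge2$, $k\ge1$ and $p\le1/2$. Under II faithfulness, Algorithm 1 has success probability $\Pr(k^*\le k)$ and expected SHD $p\,\mathbb EN_k$. The closure $C_k(G)$ has expected SHD $(1-p)\,\mathbb EN_k$.*

*On the linear Gaussian family, no $k$-learner has a higher success probability or a lower expected SHD than Algorithm 1. The same holds on the tracer family, even for a learner given the joint distributions under all interventions of cardinality at most $k$.*

*Proof.* The first paragraph follows from Lemmas 2 and 7. In either lower-bound setting, Lemma 3 makes the learner's output conditionally independent of $G$ given $R_k(G)$. By Lemma 2, no graph has conditional probability above $(1-p)^{N_k}$. Likewise, any decision on a masked pair is wrong with conditional probability at least $p$. Take expectations. ∎

Thus the optimal success probability, as a function of the cardinality, is the distribution function of $k^*$.

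### 5.2 Restricted Cardinality

We first fix the cardinality and let the density vary.

**Theorem 2.** *Fix $k\ge1$ and $\varepsilon>0$, and suppose $\varepsilon\le D\le(1-\varepsilon)\log n$. The optimal expected SHD is $(1+o(1))p\mu_k$, and the optimal success probability is $e^{-p\mu_k}+o(1)$.*

*In particular, if $k\ge2$ and $D=(1-\frac1k)(\log n-\log\log n)+x$ with $x$ fixed, the optimal success probability tends to*
$$\exp\left(-\frac{(1-1/k)^{k-1}}{k^2\,k!}\,e^{kx}\right).$$
*Whenever $p\mu_k=O(1)$, Algorithm 1 makes $O(n\log^{2k-1}n)$ distinct queries in expectation.*

*Proof.* The SHD follows from Theorem 1 and Lemma 4. For the probability, we may pass to a subsequence on which $\mu_k$ is bounded or tends to infinity.

In the first case, $\Pr(k^*>k)\le p\,\mathbb EN_k\to0$ and $e^{-p\mu_k}\to1$. In the second, Lemma 4 gives $(1-p)^{N_k}-e^{-p\mu_k}\to0$ in probability, and we apply (2) and bounded convergence. The displayed limit follows from $p\mu_k\sim p^{k-1}e^{kD}/(k^2k!)$. The query count is proved in Appendix A.7. ∎

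Double knockouts therefore suffice up to average degree about $\frac12\log n$. They need a nearly linear number of experiments, compared with MZU's general bound of $O(n^2)$. For a sense of scale, take $n=20{,}000$, $D=5$ and $k=2$. The asymptotic formulas give about $2{,}600$ errors for the closure and $0.65$ for Algorithm 1.

**Theorem 3.** *The following hold whp.*

1. *If $D=c\log n$ with fixed $0<c<1$, then $\kappa_{\max}=\lfloor2/(1-c)\rfloor$ and $k^*=\lfloor\kappa_{\max}/2\rfloor+1=\lfloor1/(1-c)\rfloor+1$.*
2. *If $D=c\log n$ with fixed $c\ge1$, then $\kappa_{\max}=(1+o(1))q_1$ and $k^*=(1+o(1))q_{1/2}$.*
3. *If $D/\log n\to\infty$ and $p\to0$, then both equal $(1+o(1))D$.*

*Proof.* Equation (2) gives four implications, each with a conclusion that holds whp:

- If $\mathbb EN_t\to0$, then $\kappa_{\max}<t$.
- If $N_t\ge1$ whp, then $\kappa_{\max}\ge t$.
- If $p\,\mathbb EN_t\to0$, then $k^*\le t$.
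- If $pN_t\to\infty$ in probability, then $k^*>t$.

In part 1, $\mu_t=\Theta\big((\log n)^{t-2}n^{2-t(1-c)}\big)$. This tends to infinity if $t(1-c)\le2$, since equality forces $t\ge3$. Otherwise it tends to zero. Similarly, $p\mu_t$ tends to infinity if $t(1-c)\le1$, where equality forces $t\ge2$, and to zero otherwise. Apply Lemma 4.

In part 2, apply Lemma 6 with $a$ just above and just below $1$ for $\kappa_{\max}$. Do the same around $1/2$ for $k^*$, using $p=n^{-1+o(1)}$. The ratio $q_a/q_{a'}$ is independent of $n$ and tends to one as $a\to a'$.

In part 3, Chernoff's bound shows that whp every out-degree is at most $(1+o(1))D$. This bounds both quantities from above. Conversely, fix a small $\eta>0$ and let $t=\lfloor(1-3\eta)D\rfloor$. There are $\Omega(n^2)$ pairs with gap at least $(1-\eta)n$. Since $\Lambda=o(D)$, Lemma 5 puts each of them in $U_t(G)$ whp. By Markov's inequality, $N_t=\Omega(n^2)$ whp. ∎

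### 5.3 Partial Identification

**Theorem 4.** *Let $p\to0$, and let $k=k(n)\ge1$ be arbitrary. The optimal expected SHD, divided by the expected number of edges, equals*
$$\left(\frac{(D-\Lambda-k)_+}{D}\right)^2+o(1).$$

*Proof.* By Theorem 1, the ratio is $\mathbb EN_k/\binom n2$. A pair with gap $g$ is joined by $p(1+p)^{g-1}\le e^{pg-\Lambda}$ paths in expectation. So if $D=o(\log n)$, both sides tend to zero. By passing to subsequences, we may assume $D=\Omega(\log n)$. Fix $\eta>0$.

- If $pg\ge\Lambda+k+\eta D$, the pair is masked whp by Lemma 5.
- If $pg\le\Lambda-\eta D$, it is unmasked whp by the bound on paths.
- If $\Lambda-\eta D<pg\le\Lambda+k-3\eta D$, then $k\ge(pg-\Lambda)_++2\eta D$. The pair is unmasked whp by Lemma 5.

The remaining pairs form an $O(\eta)$ fraction. The fraction of pairs with $g\ge\gamma n$ is $(1-\gamma)_+^2+o(1)$, uniformly in $\gamma\ge0$. Take $\gamma=(\Lambda+k)/D$ and let $\eta\to0$. ∎

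## 6 Discussion

On a random DAG, cardinality determines how far along the causal order an experimenter can see. Single-node interventions resolve typical pairs up to a gap of about $\log(1/p)/p$, and each further simultaneous intervention adds about $1/p$. Exact recovery is governed by exceptional pairs. MZU's closure fails at the first masked non-edge, while the optimal learner fails only at the first masked edge. This difference is worth a factor of two up to average degree $\log n$, and it fades at higher densities.

**Limitations.** The gain is an average-case one. When $k^*\le k\le\kappa_{\max}$, Algorithm 1 is correct, but the experiments do not certify its omissions. For $p\ge1/2$, which includes the density of MZU's ten-node simulations, the proof of Theorem 1 shows that the closure is the optimal output.

We assume exact change sets and do not study sample size. The tracer family is deterministic. It shows that II faithfulness alone gives joint distributions no advantage. Under further assumptions, such as positive densities or linearity, CI refinement or effect magnitudes can resolve masked pairs.

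## A Deferred Proofs

### A.1 Proof of Lemma 1

Write $R=R_k(G)$ and $C=C_k(G)$. Fix a topological order of $G$. Masked pairs are joined by paths, so this is also a topological order of $C$. Let $|Z|<k$.

We claim that the endpoints of every edge $(u,v)$ of $C-Z$ are joined by a path in $R-Z$. We use induction on the gap. The claim is clear if $(u,v)\in R$. Otherwise $(u,v)$ is masked, so one of its $k$ disjoint detours in $G$ avoids $Z$. Each edge of that detour has a smaller gap and can be replaced by a path in $R-Z$. This proves the claim.

Such replacements never shorten a path. Hence a path or detour in $C-Z$ yields, respectively, a path or detour in $R-Z$ with the same endpoints. All graphs $H$ with $R\subseteq H\subseteq C$ therefore agree with $G$ on which pairs have paths and detours avoiding $Z$. Menger's theorem gives $U_k(H)=U_k(G)$, and so $R_k(H)=R$.

Conversely, suppose $R_k(H)=R$. Applying the above to both $H$ and $G$ gives $U_k(H)=U_k(R)=U_k(G)$. Thus $R\subseteq H\subseteq R\cup U_k(G)=C$. ∎

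### A.2 Proof of Lemma 3

**Linear Gaussian family.** Under $I(S)$, each vertex of $S$ has mean $\delta$. Any other vertex $v$ has mean $\delta$ times a sum of monomials in the edge weights. There is one monomial for each path to $v$ that starts in $S$ and does not meet $S$ again.

Let $v\notin A$ be reachable from $A$ in $G-B$. Take a witnessing path and start it at its last vertex in $A$. Its monomial occurs under $I(A\cup B)$ but not under $I(B)$. For $v\in A$, the two means have different constant terms. In both cases, the difference of means is a nonzero polynomial and is almost surely nonzero.

There are finitely many triples $(A,B,v)$. Together with locality, this shows that almost surely every $\mathrm{CHG}(A\mid B)$ consists of $A$ and the vertices reachable from $A$ in $G-B$. This implies II faithfulness. A query of cardinality at most $k$ has $|B|<k$, so by Lemma 1 its answer depends only on $R_k(G)$.

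**Tracer family.** Under $I(S)$, the value $X_v$ is the set of $s\in S$ that equal or reach $v$ in $G-(S\setminus\{s\})$. For $|S|\le k$, Lemma 1 shows that all these values depend only on $R_k(G)$.

Suppose $a\in A$ and $a\to v$ is an edge of $G-B$. Then $X_v$ meets $A$ under $I(A\cup B)$, whereas $X_v\subseteq B$ under $I(B)$. So the model is II faithful. ∎

### A.3 Proof of Lemma 4

Give a potential path with $\ell$ edges the *weight* $p^\ell$. Summing over its possible internal vertices, the paths from $u$ to $v$ have total weight
$$p(1+p)^{v-u-1}\le w:=pe^D.\tag{4}$$
Under the hypotheses of the lemma, $w=n^{-\Omega(1)}$ and $\mu_t=\Theta(p^{t-2}e^{tD})=\Theta(n^2w^t/D^2)$.

Call a path *short* if it has at most $L=\lceil\log^2n\rceil$ edges, and *long* otherwise. For large $n$, the long paths between two given vertices have total weight at most $p\sum_{\ell\ge L}D^\ell/\ell!\le e^{-L}$.

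A *bundle* is a set of $t$ internally disjoint short detours with common endpoints. Let $X$ count the bundles contained in $G$.

**First moment.** The detours across a gap $g$ have total weight
$$a_g=p\big((1+p)^{g-1}-1\big)=p(e^{pg}-1)+O(wp\log n).$$
The integrand in (3) has derivative $O(e^{tD}\log n)$ and integral $\Theta(e^{tD})$. Its Riemann sum with mesh $p$ therefore has relative error $o(1)$, and
$$\sum_{g=1}^{n-1}(n-g)a_g^t\sim t!\,\mu_t.$$

To obtain $t!\,\mathbb EX$, we remove the tuples that contain a long path or share an internal vertex. The first kind contribute at most $tn^2e^{-L}$. For fixed endpoints, the detours through a given vertex have total weight at most $pw$. So the second kind contribute at most
$$n^2\cdot t^2n(pw)^2w^{t-2}=O(pD^3\mu_t).$$
Hence $\mathbb EX\sim\mu_t$.

**Second moment.** Fix a bundle $T$ with vertex set $W$, so $|W|\le2tL$. Condition on $T\subseteq G$, and give each path the weight $p^\ell$, where $\ell$ now counts its edges outside $T$.

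Cut a path with given endpoints at its vertices in $W$. Each piece is either an edge of $T$ or has no edge in $T$. We call a piece of the second kind a *jump*. Each jump has at most $(|W|+2)^2$ choices of endpoints, and any two vertices are joined by at most $t$ paths within $T$.

By (4), the paths with exactly $r$ jumps have total weight at most $t\theta^r$, where
$$\theta=t(2tL+2)^2w=n^{-\Omega(1)}.$$
Those with at least $r$ jumps therefore have total weight $O(\theta^r)$.

The paths of a bundle $T'$ are edge-disjoint, so $\Pr(T'\subseteq G\mid T\subseteq G)$ is the product of their weights. We sum this over the bundles $T'$ that meet $W$.

1. *Neither endpoint of $T'$ lies in $W$.* Every path has a jump, and some path has at least two. The sum is $O(n^2\theta^{t+1})=o(\mu_t)$.
2. *Exactly one endpoint lies in $W$.* Every path has a jump. The sum is $O(nL\theta^t)=o(\mu_t)$.
3. *Both endpoints lie in $W$, and $T'\not\subseteq T$.* Some path has a jump. The sum is $O(L^2\theta)=o(1)$.
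4. *$T'\subseteq T$.* If $t\ge2$, the degrees of the endpoints force $T'=T$. If $t=1$, there are $O(L^2)=o(\mu_1)$ choices.

Thus $\operatorname{Var}X\le\mathbb EX\,(O(1)+o(\mu_t))$. When $\mu_t\to\infty$, Chebyshev's inequality gives $X/\mu_t\to1$ in probability.

**From bundles to pairs.** Let $X'$ count ordered pairs of distinct bundles in $G$ with the same endpoints. Case 3 gives $\mathbb EX'=o(\mu_t)$. We always have $N_t\ge X-X'$. We also have $N_t\le X$ unless $G$ contains a long path, which has probability at most $n^2e^{-L}$. Therefore $\mathbb E|N_t-X|=o(\mu_t)$, and both claims follow. ∎

### A.4 Auxiliary Lemmas

The first lemma bounds connectivity by the number of useful neighbors of each endpoint.

**Lemma 8.** *Let $i<j$ and $r>0$, and let $x,b\ge1$ be integers. Let $Y$ be binomial with $\lfloor(p(j-i)-\Lambda+r)_+/p\rfloor$ trials and success probability $p$. Then*
$$\Pr(\kappa_G(i,j)\ge x+b)\le\Pr(Y\ge x)^2+2e^{-rb}.$$

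*Proof.* Call a detour *late* if its first internal vertex $u$ satisfies $p(j-u)\le\Lambda-r$. By the identity in (4), late detours have total weight at most
$$\sum_{1\le h\le(\Lambda-r)/p}p^2(1+p)^{h-1}\le pe^{\Lambda-r}=e^{-r}.$$
So $b$ internally disjoint late detours exist with probability at most $e^{-rb}$.

Outside that event, $\kappa_G(i,j)\ge x+b$ forces $i$ to have at least $x$ children $u<j$ with $p(j-u)>\Lambda-r$. The number of such children is stochastically dominated by $Y$.

The mirror argument applies to the parents $v>i$ of $j$. The two counts involve disjoint sets of potential edges, so they are independent. ∎

For the lower bounds, assume $p\to0$ and put
$$\omega=\sqrt{\log\Lambda},\qquad \sigma=\left\lceil\frac{\Lambda+\omega}{p}+np^{1/3}\right\rceil.$$

**Lemma 9.** *Let $m=O(D)$, and fix distinct vertices $u_1,v_1,\dots,u_m,v_m$ with $v_s-u_s\ge\sigma$ for all $s$. With probability $1-O(1/\omega)$, at least $(1-1/\omega)m$ of the pairs $(u_s,v_s)$ are joined by mutually vertex-disjoint paths.*

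*Proof.* Put $M=\lceil p^{-1/2}e^{\omega/4}\rceil=p^{-1/2+o(1)}$. Mark the $2m$ given vertices as used. In stage $s=1,\dots,m$, split $[u_s,v_s]$ into two halves and do the following.

- Start with $S=\{u_s\}$. Scan the unused vertices of the first half in increasing order, and admit each one that has a parent in $S$. Stop when $|S|=M$ or the half is exhausted.
- Symmetrically, grow a set $S'$ backward from $v_s$ in the second half.
- Mark $S\cup S'$ as used, and look for an edge from $S$ to $S'$.

If such an edge exists, then $S\cup S'$ contains a path from $u_s$ to $v_s$. Paths from different stages are disjoint.

No potential edge is inspected twice. Every pair inspected in an earlier stage has an endpoint in a set grown in that stage, and no pair inspected in the current stage has such an endpoint. Within a stage, the three steps inspect pairs in the first half, in the second half, and across the halves.

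At most $2mM=o(np^{1/3})$ vertices are ever used. So each half offers at least $(\Lambda+\omega)/(2p)-2$ unused vertices.

Given the past, the number of scans needed to reach size $M$ is a sum of independent geometric variables. Their parameters are $\pi_h=1-(1-p)^h$ for $1\le h<M$, and $1/\pi_h\le1+1/(hp)$. The sum therefore has variance $O(p^{-2})$ and mean at most
$$M+\frac{1+\log M}{p}=\frac{\Lambda/2+\omega/4+O(1)}{p}.$$
By Chebyshev's inequality, both sets reach size $M$ except with probability $O(\omega^{-2})$. There is then no edge between them with probability at most $e^{-pM^2}\le\exp(-e^{\omega/2})$.

Each stage thus fails with probability $O(\omega^{-2})$. Markov's inequality for the number of failed stages completes the proof. ∎

Fix an integer $\ell\ge3$ and an interval $K$ of more than $\sigma$ vertices. Divide its first $|K|-\sigma$ vertices into consecutive blocks $Q_1,\dots,Q_\ell$ of equal size, discarding fewer than $\ell$ leftovers. Write $\nu=p(|K|-\sigma)$.

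A vertex before $K$ is *$z$-rich* if it has at least $z$ children in each $Q_h$. A vertex after $K$ is *$z$-rich* if it has at least $z$ parents in each translate $Q_h+\sigma$. Each of these counts is binomial with mean $\nu/\ell+O(p)$.

**Lemma 10.** *Let $z=O(D)$ be a positive integer, and condition on all potential edges not contained in $K$. Suppose $i$ before $K$ and $j$ after $K$ are $z$-rich. Suppose also that at most $z/4$ vertices are both children of $i$ and parents of $j$. Then $\kappa_G(i,j)\ge(\ell-2)z$ with conditional probability $1-O(1/\omega)$.*

*Proof.* For each $h<\ell$, pair $z$ children of $i$ in $Q_h$ with $z$ parents of $j$ in $Q_{h+1}+\sigma$. Every pair has gap at least $\sigma$. Discard the pairs that contain a vertex used twice. There are at most $z/2$ of them, so at least $(\ell-3/2)z$ pairs remain.

The edges inside $K$ are unaffected by the conditioning, so Lemma 9 applies. With the stated probability, it links at least $(\ell-2)z$ pairs disjointly. Adding the edges from $i$ and to $j$ gives the detours. ∎

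### A.5 Proof of Lemma 5

Write $g=j-i$. For the upper bound, use Lemma 8 with $r=\sqrt D$ and $b=1$. The variable $Y$ has mean at most $(pg-\Lambda)_++\sqrt D$ and variance $O(D)$. Chebyshev's inequality gives the claim.

For the lower bound, we may assume $pg-\Lambda\ge\eta D$. Let $K$ be the interval strictly between $i$ and $j$. Since $p\sigma=\Lambda+o(D)$, we have $\nu=pg-\Lambda-o(D)$.

Take $z=\lfloor(1-1/\ell)\nu/\ell\rfloor$. By Chebyshev's inequality, $i$ and $j$ are $z$-rich whp. The expected number of two-edge detours between them is at most $np^2=o(D)$, so whp there are at most $z/4$. Lemma 10 now gives, whp,
$$\kappa_G(i,j)\ge(\ell-2)z\ge pg-\Lambda-3D/\ell-o(D).$$
Choose $\ell>3/\eta$. All the estimates are uniform in the pair. ∎

### A.6 Proof of Lemma 6

**A binomial tail.** Let $Y$ be binomial with success probability $p$ and mean $\rho$. Let $x$ be an integer with $1\le\rho<x=O(\log n)$. Then
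$$\log\Pr(Y\ge x)=-\big(x\log(x/\rho)-x+\rho\big)+O(\log x).$$
The upper bound is Chernoff's. The lower bound follows from Stirling's formula and $\Pr(Y=x)\sim e^{-\rho}\rho^x/x!$, which holds because $px^2\to0$.

Call $\nu$ *admissible* if $\nu\sim(c-1)\log n$ when $c>1$, or if $\nu\to\infty$ and $\nu=(\log n)^{o(1)}$ when $c=1$. For admissible $\nu$ and fixed $\ell\ge1$, the definition of $q_a$ gives
$$\Pr(Y\ge x)=n^{-a/\ell+o(1)}\quad\text{whenever }\rho\sim\nu/\ell\text{ and }x\sim q_a/\ell.\tag{5}$$

**Part 1.** Apply Lemma 8 with
$$r=(\log\log n)^2,\qquad b=\lceil3\log n/r\rceil,\qquad x=\lceil q_a\rceil.$$
Since $b=o(q_a)$, we have $x+b\le t$ for large $n$. For every pair, $Y$ is dominated by a binomial with mean $D-\Lambda+r+O(p)$. This mean is admissible, because $D-\Lambda=(c-1)\log n+\log(c\log n)$.

By (5) with $\ell=1$, each pair lies in $U_t(G)$ with probability at most $n^{-2a+o(1)}+2n^{-3}$. Sum over the pairs.

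**Part 2.** Let $K$ consist of all vertices except the first $\lfloor1/p\rfloor$ and the last $\lfloor1/p\rfloor$. Then $\nu=D-\Lambda-\omega-2+o(1)$, which is admissible. Fix $\ell\ge\max(3,2/\eta)$ and put $z=\lceil q_a/\ell\rceil$, so that $(\ell-2)z\ge t$.

By (5), each vertex outside $K$ is $z$-rich with probability $n^{-a+o(1)}$. These events are independent. There are $n^{1-o(1)}$ vertices on each side of $K$, and $a<1$. So whp each side contains $n^{1-a+o(1)}$ rich vertices.

Also, whp no pair of vertices has three two-edge detours, since $n^2(np^2)^3=D^6/n\to0$.

Thus whp Lemma 10 applies to $n^{2-2a+o(1)}$ pairs of rich vertices on opposite sides of $K$. By Markov's inequality under the conditioning of that lemma, whp at least half of these pairs lie in $U_t(G)$. ∎

### A.7 Proof of the Query Bound in Theorem 2

The graph $H$ in Algorithm 1 is always a subgraph of $G$. So every query $(i,Z)$ is of one of two kinds.

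In the first kind, $Z$ is a set of fewer than $k$ children of $i$ in $G$. The expected number of such pairs $(i,Z)$ is at most $n\sum_{s<k}D^s=O(n\log^{k-1}n)$.

A query of the second kind is made for a pair $(i,j)$ that has $k$ detours in $G$ with distinct first edges. Each pair causes at most one such query. The event that $G$ contains a long path contributes $o(1)$ to the expectation, so we may take these detours to be short.

Keep the first detour whole. Truncate each later one at its first vertex after $i$ that lies on an earlier piece. The resulting $k$ pieces are edge-disjoint. Given the earlier pieces, each later piece has at most $kL$ possible final vertices. By (4), the expected number of such configurations is at most
$$n^2w(kLw)^{k-1}=O(D^2\mu_kL^{k-1}).$$
When $p\mu_k=O(1)$, this is $O(nDL^{k-1})=O(n\log^{2k-1}n)$. ∎
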